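\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\eve}{\mathsf{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\half}{\tfrac12}

\title{Exact group secret key capacity of Gaussian broadcast channels with known eavesdropper gain:\\ small groups, and low or high effective SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice broadcasts over a Gaussian channel to $m-1$ receivers and an eavesdropper, and the $m$ honest terminals agree on a secret key by public discussion. On erasure channels a group is known to obtain the same key rate as a single pair. On Gaussian channels, Jafari Siavoshani, Mishra, Fragouli and Diggavi established this in the degrees of freedom sense. We prove that it holds exactly in three settings, in each of which the eavesdropper's gain is constant or becomes public after transmission.
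(i) With three terminals it holds for all finite-state fading laws and all powers.
(ii) With constant gains the capacity is $\half\log(1+\gamma)$ whenever $m\le 3+\max\{\gamma,1/\gamma\}$, where $\gamma$ is the weakest receiver's SNR divided by one plus the eavesdropper's SNR. This covers every four-terminal channel with constant gains, and for each larger $m$ every $\gamma$ outside a bounded interval.
(iii) With any $m\ge3$ and identically distributed receiver gains, pairwise keys of rate $\rho\ge(m-3)R$ shared in advance with Alice give capacity $\rho+R$, where $R$ is the two-terminal capacity.
If the eavesdropper's gain stays hidden, we show that three terminals with identically distributed receiver gains lose only $O(P^4)$ as the power $P$ tends to zero. The proofs write the Gaussian input as a sum of pieces that are independent given the eavesdropper's output, with each receiver observing a partial sum.
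\end{abstract}

\centerline{\textbf{Keywords}}
Group key agreement, secret key capacity, Gaussian broadcast channel, interactive discussion, linear hashing.

\section{Introduction}
A transmitter, Alice, and $m-1$ receivers want a common secret key. Alice can broadcast over a noisy channel that also reaches an eavesdropper, Eve, and all honest terminals can talk over a free public channel. Given the input $X$, the receivers' outputs $Y_i$ and Eve's output $Z$ are independent. With one receiver the key capacity is $\max I(X;Y_1|Z)$ \cite{Maurer,AC}. A group can do no better than its weakest pair. The question is whether it can do as well.

Jafari Siavoshani, Mishra, Fragouli and Diggavi \cite{JMFD} showed that it can on nested linear deterministic channels. For state-dependent Gaussian channels they simulated erasures with a layered wiretap code. This attains the right degrees of freedom when the states are far apart, but leaves a gap at finite signal-to-noise ratio (SNR). They left the Gaussian capacity open.

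The difficulty is already present with two receivers and no fading. Suppose that $Y_i=X+N_i$ with unit-variance noises, that $X$ is Gaussian, and that $\mathrm{Var}(X|Z)=\gamma$. A key distilled from $X$ by one-way discussion has only the wiretap rate, which is zero if Eve's channel is as good as the receivers'. A key distilled from $Y_i$ has the full rate $\half\log(1+\gamma)$. But the two receivers then hold different keys, which are dependent given Eve's view, and merging them with a one-time pad leaks information.

We distill the key from a third variable. The receivers first hash their outputs to Alice, so that she learns the noises. She then forms
\begin{equation}\label{eq:U}
U=X+N_1+N_2+N',\qquad N'\sim\mc N(0,1/\gamma).
\end{equation}
This variable has two properties. First, for each $i$ it equals $Y_i$ plus independent noise, so it yields a key of rate $I(U;Y_i)-I(U;Z)=I(U;Y_i|Z)$. Second, given $(U,Z)$ the two outputs are independent with unit variance, just as they are given $X$. The receivers' hashes therefore reveal essentially nothing about $U$, and $I(U;Y_i|Z)=\half\log(1+\gamma)$. The group attains the two-terminal capacity.

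Behind \eqref{eq:U} is a general structure. The input can be written as $X=\sum_S U_S$, with one piece for each set $S$ of receivers, so that the pieces are independent given $Z$ and $Y_i$ is a multiple of $\sum_{S\ni i}U_S$. The pieces play the part of the packets that an erasure channel delivers to exactly the set $S$. All our results come from this decomposition.

\subsection{Related Work}
Csisz\'ar and Narayan \cite{CN04,CN08} found the multiterminal key capacity when Eve hears only the discussion. When she also has a noisy observation, they obtained upper bounds by revealing it to the terminals. Gohari and Anantharam \cite{GA} gave further upper and lower bounds. Exact multiterminal results with a wiretapper have mostly concerned models whose independent or linear parts are given in advance. These include erasure channels \cite{JFDPA}, nested deterministic channels \cite{JMFD}, and pairwise independent networks on trees \cite{PS,VCKZ}. We know of no earlier exact value for a Gaussian broadcast channel with $m\ge3$ and an eavesdropper of positive gain. Broadcasting with pairwise keys but without public discussion is studied in \cite{SKP}.

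Several of our tools are borrowed. Merging keys held by subsets of receivers is the reconciliation step of \cite{JFDPA}. Our accounting of secrecy is a form of the omniscience by a neutral observer of \cite{GA}. A Gaussian auxiliary that makes two descriptions conditionally independent appears in Ozarow's converse for multiple descriptions \cite{Ozarow}, and one auxiliary per subset is used for that problem in \cite{VAR}. Giving all receivers the same linear hash is the idea of K\"orner and Marton \cite{KM}, and we sort its error events by rank as in \cite{LFPNG}.

The contributions are the following.
\begin{itemize}
\item We determine the three-terminal capacity under arbitrary finite-state fading when Eve's gain is public.
\item For constant gains we determine the capacity for four terminals, and for any number of terminals in a low and a high range of effective SNR.
\item When Eve's gain is public and the receivers are statistically identical, we determine the capacity for any number of terminals that hold sufficiently long pairwise keys.
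\item In the model of \cite{JMFD}, where Eve's gain is hidden, we bound the three-terminal gap by an explicit term of order $P^4$ at low power $P$.
\end{itemize}

Section~\ref{sec:model} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:dec} constructs the decomposition. Sections~\ref{sec:bin} and~\ref{sec:lin} give the two protocols. Examples and open questions follow in Sections~\ref{sec:num} and~\ref{sec:disc}.

\section{Notation and Problem Statement}\label{sec:model}
Logarithms are to base two, $H$ is entropy, and $h$ is differential entropy. We write $[1:M]=\{1,\dots,M\}$. Throughout, $m\ge3$, and $M=m-1$ is the number of receivers unless stated otherwise.

\subsection{State-Dependent Gaussian Broadcast Channels}
In each block Alice sends $X\in\mathbb R^L$, where $L\ge1$ is arbitrary. Receiver $i\in[1:M]$ observes its gain $G_i$ and an output $Y_i$, and Eve observes $Z$, where
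\[
Y_i=\sqrt{G_i}\,X+N_i,\qquad Z=\big(G_\eve,\ \sqrt{G_\eve}\,X+N_\eve\big).
\]
The noises are standard Gaussian vectors. The gains take finitely many values, with $G_i>0$ and $G_\eve\ge0$. Gains and noises are mutually independent, and are drawn afresh in each block independently of the input and the past. The expected input power per coordinate, averaged over the blocks, is at most $P>0$.

Eve's gain is \emph{public} if it is announced to all terminals after each block. A constant gain is a special case. Her gain is \emph{hidden} if only she sees it. In \cite{JMFD} it is hidden and all gains have the same law.

\subsection{Problem Statement}
Each terminal has private randomness. The terminals may exchange public messages in any number of rounds after each block, and Alice's inputs may depend on the public record so far. We also allow Alice to share with each receiver $i$ a pairwise key $J_i$. For $n$ blocks, these are independent uniform strings of $\lfloor nL\rho\rfloor$ bits, unknown to Eve. At the end, terminal $i\in\{0,\dots,M\}$ outputs $K_i$, where Alice is terminal $0$. Let $D$ be the whole public record.

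\begin{definition}
A rate $r$ is achievable if there are protocols over $n$ blocks, with keys in a set of size $2^{O(n)}$, such that as $n\to\infty$
\[
\mathbb P[K_i\ne K_0]\to0\ \text{ for all } i,\qquad I(K_0;Z^n,D)\to0,\qquad \liminf\frac{H(K_0)}{nL}\ge r.
\]
The supremum of achievable rates is $C_m(\rho)$. The capacity without pairwise keys is $C_m=C_m(0)$.
\end{definition}

Rates are per real dimension, so they are those of \cite{JMFD} divided by $L$. The two-terminal capacity of receiver $i$ is
\begin{equation}\label{eq:Ri}
R_i=\E\,\half\log\Big(1+\frac{G_iP}{1+G_\eve P}\Big).
\end{equation}
When $G_1,\dots,G_M$ have the same law we write $R$ for the common value.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:three}
If Eve's gain is public, then for all laws of $G_1,G_2,G_\eve$, all $P$ and all $L$,
\[
C_3=\min\{R_1,R_2\}.
\]
\end{theorem}

For constant gains $g_1,\dots,g_M,g_\eve$, define the \emph{effective SNR}
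\[
\gamma=\frac{P\min_i g_i}{1+g_\eve P}.
\]

\begin{theorem}\label{thm:static}
Suppose that all gains are constant. Then $C_m=\half\log(1+\gamma)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m\le 3+1/\gamma$;
\item[(b)] at most $2+\gamma$ receivers satisfy $1+g_iP<(1+g_\eve P)(1+\gamma)^2$.
\end{enumerate}
In particular the formula holds whenever $m\le3+\max\{\gamma,1/\gamma\}$, and so for all constant gains and all powers when $m\le4$.
\end{theorem}

Thus for constant gains and $m\ge5$ the capacity is now known unless $1/(m-3)<\gamma<m-3$. Case (b) also covers arbitrarily large groups at every $\gamma$, provided that few receivers are close to the weakest one.

\begin{theorem}\label{thm:keys}
Suppose that Eve's gain is public and that $G_1,\dots,G_M$ have the same law. For every $m\ge3$ and every $\rho\ge(m-3)R$,
\[
C_m(\rho)=\rho+R.
\]
\end{theorem}

The pairwise keys alone yield a group key of rate $\rho$. Under the stated condition the channel adds its full two-terminal capacity, whatever the size of the group.

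\begin{theorem}\label{thm:hidden}
Suppose that Eve's gain is hidden, with largest value $g^*$, and that $G_1,\dots,G_M$ have the same law. For every $m\ge3$ and every $\rho\ge(m-3)R$,
\[
0\le\rho+R-C_m(\rho)\le\frac{\log e}{4}\;
\E\bigg[\Big(\frac{(g^*-G_\eve)P}{1+G_\eve P}\Big)^2\bigg]\;
\E\bigg[\min\Big\{1,\,P\sum_{i}G_i\Big\}^2\bigg].
\]
In particular, for fixed gain laws, $C_3=R-O(P^4)$ as $P\to0$.
\end{theorem}

\section{Upper Bound for the Key Generation Capacity}\label{sec:upper}
The converse in all four theorems is the pairwise bound. For $\rho=0$ it is standard \cite{Maurer,AC,JMFD}. We give the usual argument in order to cover pairwise keys and unequal laws.

\begin{proposition}\label{prop:upper}
Whether Eve's gain is public or hidden, $C_m(\rho)\le\rho+\min_iR_i$.
\end{proposition}
\begin{proof}
Fix $i$. At any stage, let $\mathsf B$ be the private data of receiver $i$, $\mathsf A$ the private data of all other terminals, and $\mathsf E$ Eve's view, which includes the public record. Put $\Phi=I(\mathsf A;\mathsf B|\mathsf E)$. Initially $\Phi\le nL\rho$. A public message is a function of $(\mathsf A,\mathsf E)$ or of $(\mathsf B,\mathsf E)$, so it does not increase $\Phi$.

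Consider one block. Its input $X$ is a function of $(\mathsf A,\mathsf E)$. Given $X$, the other receivers' observations are independent of everything else, so the new value of $\Phi$ is
\[
I(\mathsf A;\mathsf B|\mathsf E,Z)+I(\mathsf A;G_i,Y_i|\mathsf B,\mathsf E,Z)
\le I(\mathsf A,Z;\mathsf B|\mathsf E)+I(X;G_i,Y_i|Z).
\]
The first term on the right is the old value of $\Phi$. The second equals $h(Y_i|G_i,Z)-h(N_i)$. If a coordinate of $X$ has second moment $P'$, Eve's linear estimate of it has mean square error $P'/(1+G_\eve P')$. By the Gaussian maximum entropy bound, that coordinate contributes at most \eqref{eq:Ri} with $P'$ in place of $P$. This expression is increasing and concave in $P'$, so at the end $\Phi\le nL(\rho+R_i)$. Finally, by Fano's inequality,
\[
H(K_0)\le I(K_0;\mathsf E)+I(K_0;K_i|\mathsf E)+H(K_0|K_i)\le\Phi+o(n).\qedhere
\]
\end{proof}

\section{An Erasure Decomposition of the Gaussian Broadcast Channel}\label{sec:dec}
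In all our protocols Alice sends independent $\mc N(0,P)$ symbols, after which the receivers announce their gains. We present the case $L=1$. For general $L$, apply the constructions independently to each coordinate and treat a block as one letter. Every entropy below is then multiplied by $L$.

Let $\tilde G=G_\eve$ if Eve's gain is public, and $\tilde G=g^*$ if it is hidden. The public state is $\Psi=(G_1,\dots,G_M,\tilde G)$. \emph{From now on all single-letter entropies and distributional statements are conditional on $\Psi$.} Put
\[
\sigma^2=\frac{P}{1+\tilde GP},\qquad
\theta=\frac{(\tilde G-G_\eve)P}{1+G_\eve P}\ge0,\qquad
c_i=\frac{G_i\sigma^2}{1+G_i\sigma^2}\in(0,1).
\]
Then $\mathrm{Var}(X|Z)=\sigma^2(1+\theta)$, and $\theta=0$ when Eve's gain is public. We rescale the outputs so that $Y_i=c_i(X+N_i/\sqrt{G_i})$. Given $X$ they are independent and Gaussian, with
\begin{equation}\label{eq:law}
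\E[Y_i|X]=c_iX,\qquad \mathrm{Var}(Y_i|X)=\sigma^2c_i(1-c_i).
\end{equation}
Also $R_i=h(Y_i|Z)-h(Y_i|X)$.

\begin{definition}
A probability distribution $\pi=(\pi_S)$ on the subsets of $[1:M]$, which may depend on $\Psi$, is \emph{admissible} if
\[
\sum_{S\ni i}\pi_S=c_i\quad\text{for all } i,\qquad \sum_{S\ni i,j}\pi_S=c_ic_j\quad\text{for all } i\ne j.
\]
\end{definition}

One can think of $\pi$ as the law of the set of receivers that get a packet, in an erasure channel with pairwise independent erasures.

\begin{lemma}\label{lem:dec}
For every admissible $\pi$ there are jointly Gaussian pieces $(U_S)_{S\subseteq[1:M]}$, which can be generated from $(X,Y_1,\dots,Y_M)$ and independent randomness, with the following properties.
\begin{enumerate}
\item[(i)] $X=\sum_SU_S$ and $Y_i=\sum_{S\ni i}U_S$.
\item[(ii)] Given $Z$, the pieces are Gaussian with covariance matrix $\sigma^2(\mathrm{diag}(\pi)+\theta\pi\pi^{\mathsf T})$. In particular they are independent given $Z$ when $\theta=0$.
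\item[(iii)] For each $i$, the family $(U_S)_{S\ni i}$ is independent of $(X,Z)$ given $Y_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_S\sim\mc N(0,\sigma^2\pi_S)$ be independent of each other and of $(X,Z)$. Put $T=\sum_ST_S$ and $T^{(i)}=\sum_{S\ni i}T_S$, and define
\[
U_S=\pi_SX+T_S-\pi_ST.
\]
These sum to $X$. Given $X$ they have mean $\pi X$ and covariance $\sigma^2(\mathrm{diag}(\pi)-\pi\pi^{\mathsf T})$. By admissibility, the sums $\sum_{S\ni i}U_S$ are therefore independent given $X$, with the means and variances in \eqref{eq:law}. We may thus identify them with the outputs $Y_i$. Since $Z$ is independent of the pieces given $X$, drawing the pieces from their conditional law given $(X,Y_1,\dots,Y_M)$ reproduces the whole joint law. This proves (i).

Adding $\mathrm{Var}(X|Z)\,\pi\pi^{\mathsf T}$ to the covariance given $X$ proves (ii).

For $S\ni i$ we have
\[
U_S-\frac{\pi_S}{c_i}Y_i=T_S-\frac{\pi_S}{c_i}T^{(i)}.
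\]
The right side is uncorrelated with $T^{(i)}$ and with $T$. Since $Y_i=c_iX+T^{(i)}-c_iT$, these residuals are jointly independent of $(X,Y_i,Z)$. This proves (iii).
\end{proof}

Property (iii) says that handing receiver $i$ its individual pieces tells it nothing new about $X$ or $Z$. For this reason the pieces can be delivered at no cost in key rate.

\section{Group Secret Key Agreement by Random Binning}\label{sec:bin}
Both of our protocols end with the following lemma, which is proved in the Appendix. It reduces secrecy to statements about decoding.

\begin{lemma}\label{lem:key}
Suppose that for all large $n$ there is a protocol over $n$ blocks whose public record consists of $\Psi^n$ and further messages $F$ of at most $nr+o(n)$ bits. Let $\Omega$ and $\Xi$ be random variables with $2^{O(n)}$ values, where Alice computes $\Omega$. Suppose that, with probability tending to one, every receiver recovers $\Omega$, and $\Xi$ can be recovered from $(\Omega,F,Z^n,\Psi^n)$. If $H(\Xi|Z^n,\Psi^n)\ge n\eta-o(n)$, then the rate $\eta-r$ is achievable.
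\end{lemma}

We quantize with a step $\Delta$ and a prime $p$, writing
\[
\bar V=\lfloor V/\Delta\rfloor\bmod p,\qquad \lambda=\log(1/\Delta).
\]
By Lemma~\ref{lem:quant} in the Appendix, the entropy of a quantized nondegenerate Gaussian vector is its differential entropy plus $\lambda$ per coordinate. The error in this formula vanishes when first $p\to\infty$ and then $\Delta\to0$.

\subsection{Lower Bound for the Key Generation Capacity}
Let $\mc S$ be a family of subsets of $[1:M]$, each of size at least two. Let $\mc S_i=\{S\in\mc S:i\in S\}$, and let $\mc T$ consist of $\mc S$ and all singletons. Suppose that $\pi$ is admissible and that, for every value of $\Psi$, the nonempty sets of positive mass are exactly those in $\mc T$. For $\mc A\subseteq\mc S_i$ define
\[
f_i(\mc A)=\E\,\half\log\Big(1+\frac{\sum_{S\in\mc A}\pi_S}{\pi_{\{i\}}}\Big).
\]

\begin{proposition}\label{prop:bin}
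Suppose that there are numbers $k_S\ge0$, $S\in\mc S$, such that for every $i$
\begin{equation}\label{eq:k}
\sum_{S\in\mc A}k_S\le f_i(\mc A)\quad\text{for all }\mc A\subseteq\mc S_i,\ \text{with equality for }\mc A=\mc S_i.
\end{equation}
Suppose also that $\rho\ge0$ satisfies, for every $i$,
\begin{equation}\label{eq:rho}
\rho\ge\E\,\half\log\frac{c_i(1-c_i)}{\pi_{\{i\}}}.
\end{equation}
Then
\[
C_m(\rho)\ge\rho+\min_iR_i-\frac{\log e}{4}\,\E\big[\theta^2(1-\pi_\varnothing)^2\big].
\]
\end{proposition}

\begin{proof}
Write $Y=(Y_1,\dots,Y_M)$ and $U_{\mc A}=(U_S)_{S\in\mc A}$. The vector $(U_{\mc S},Y)$ is the image of $U_{\mc T}$ under a linear map of determinant one. By Lemma~\ref{lem:dec}(ii) it is nondegenerate given $Z$, and hence also without $Z$.

For $S\in\mc T$ let $a_S=\E\,\half\log(2\pi e\,\sigma^2\pi_S)$, so that $a_S\le h(U_S|Z)$. We first claim that
\begin{equation}\label{eq:sw}
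h(U_{\mc A}\,|\,Y_i,U_{\mc S_i\setminus\mc A})=\sum_{S\in\mc A}a_S-f_i(\mc A)\qquad(\mc A\subseteq\mc S_i).
\end{equation}
Let $\tilde Z$ be the output of a fictitious eavesdropper of gain $\tilde G$. Lemma~\ref{lem:dec} holds for $\tilde Z$ with the same pieces and with $\theta=0$. By (iii), conditioning on $\tilde Z$ does not change the left side of \eqref{eq:sw}. By (i) and (ii), that side then equals
\[
h(U_{\mc A},U_{\{i\}}|\tilde Z)-h\Big(U_{\{i\}}+\sum_{S\in\mc A}U_S\,\Big|\,\tilde Z\Big),
\]
which is the right side.

Fix $\epsilon>0$. Each $S\in\mc T$ is assigned a hash rate $b_S$ and a published rate $r_S$:
\begin{align*}
b_S&=h(U_S|Z)+\lambda+\epsilon, & r_S&=a_S-k_S+\lambda+\epsilon &&(S\in\mc S),\\
b_{\{i\}}&=h(U_{\{i\}}|Z)+\rho+\lambda+\epsilon, & r_{\{i\}}&=h(Y_i|X)+\lambda+\epsilon &&(i\in[1:M]).
\end{align*}
We have $r_S\le b_S$ for $S\in\mc S$ because $k_S\ge0$, and for singletons by \eqref{eq:law} and \eqref{eq:rho}. Choose $\Delta$ small and then $p$ large, so that all these rates are positive and each of the finitely many discrete entropies used below is within $\epsilon/2$ of its approximation.

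Using independent random binnings, let $B_S$ be a hash of $\bar U_S^n$ of rate $b_S$ for $S\in\mc S$, and let $B_{\{i\}}$ be a hash of $(\bar Y_i^n,J_i)$ of rate $b_{\{i\}}$. The protocol has three phases. The first two rely on the Slepian--Wolf theorem (Lemma~\ref{lem:SW}).

\emph{Feedback phase.} Receiver $i$ publishes the first $nr_{\{i\}}$ bits of $B_{\{i\}}$. Alice knows $X^n$ and $J_i$, and $r_{\{i\}}>H(\bar Y_i|X)$, so she recovers $\bar Y_i^n$. She then draws $\bar U_{\mc S}$, letter by letter, from its conditional law given $(X,\bar Y)$. We analyze the variables that she would draw from the true $\bar Y^n$. They have the joint law with $(X,\bar Y,Z)$ given by Lemma~\ref{lem:dec}, and they equal hers when she decodes correctly.

\emph{Delivery phase.} For each $S\in\mc S$, Alice publishes the first $nr_S$ bits of $B_S$. By \eqref{eq:k} and \eqref{eq:sw},
\[
\sum_{S\in\mc A}r_S>H(\bar U_{\mc A}\,|\,\bar Y_i,\bar U_{\mc S_i\setminus\mc A})
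\]
for every nonempty $\mc A\subseteq\mc S_i$. So receiver $i$ recovers $\bar U^n_{\mc S_i}$, and it now knows $B_S$ for every $S\in\mc T$ containing $i$.

\emph{Reconciliation phase.} Let $\Omega=(B_S)_{S\in\mc T}$. Up to rounding, receiver $i$ lacks at most $nd_i$ of its bits, where $d_i=\sum_{S\not\ni i}(b_S-r_S)$. Alice publishes a random hash of $\Omega$ of rate $\max_id_i+\epsilon$. By the union bound every receiver recovers $\Omega$.

Let $\Xi=(\bar U_{\mc S}^n,\bar Y^n,J_1,\dots,J_M)$. An observer holding $\Omega$ and $Z^n$ recovers each $\bar U_S^n$, since $b_S>H(\bar U_S|Z)$. It then recovers each $(\bar Y_i^n,J_i)$, since $h(Y_i|U_{\mc S_i},Z)\le h(U_{\{i\}}|Z)$. All error probabilities vanish on average over the binnings, so we may fix binnings for which they vanish.

We now apply Lemma~\ref{lem:key}. With $\Theta=\sum_{S\in\mc T}h(U_S|Z)-h(U_{\mc T}|Z)$, we can take
\[
\eta=\sum_{S\in\mc T}b_S-\Theta-O(\epsilon),\qquad r=\sum_{S\in\mc T}r_S+\max_id_i+\epsilon.
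\]
The achievable rate is therefore
\[
\eta-r=\min_i\sum_{S\ni i}(b_S-r_S)-\Theta-O(\epsilon).
\]
Subadditivity of entropy, the equality case of \eqref{eq:k}, and \eqref{eq:sw} give
\begin{align*}
\sum_{S\ni i}(b_S-r_S)&\ge\rho+h(U_{\mc S_i},Y_i|Z)-h(U_{\mc S_i}|Y_i)-h(Y_i|X)\\
&=\rho+h(Y_i|Z)-h(Y_i|X)=\rho+R_i,
\end{align*}
where the first equality is Lemma~\ref{lem:dec}(iii).

It remains to bound $\Theta$. Put $x=\theta(1-\pi_\varnothing)$. By Lemma~\ref{lem:dec}(ii) and the formula for the determinant of a rank-one update,
\[
\Theta=\half\,\E\Big[\sum_{S\in\mc T}\log(1+\theta\pi_S)-\log(1+x)\Big]\le\frac{\log e}{2}\,\E[x-\ln(1+x)]\le\frac{\log e}{4}\,\E[x^2].
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\subsection{Choosing the Decomposition}
In each of the next proofs the converse is Proposition~\ref{prop:upper}. Note that $1/(1-c_i)=1+G_i\sigma^2$. Hence $\E\,\half\log\frac1{1-c_i}$ equals $R_i$ when Eve's gain is public, and is at most $R_i$ when it is hidden.

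\begin{proof}[Proof of Theorem~\ref{thm:three}]
By adding independent noise, a receiver can multiply its gain by any constant in $(0,1]$. By continuity we may therefore assume that $R_1=R_2$. Take $\mc S=\{\{1,2\}\}$ and
\[
\pi_{\{1,2\}}=c_1c_2,\qquad \pi_{\{1\}}=c_1(1-c_2),\qquad \pi_{\{2\}}=c_2(1-c_1),\qquad \pi_\varnothing=(1-c_1)(1-c_2).
\]
Then $f_1(\mc S)=\E\,\half\log\frac1{1-c_2}=R_2$ and $f_2(\mc S)=R_1$. So \eqref{eq:k} holds with $k_{\{1,2\}}=R_1=R_2$. For $i=1$ the right side of \eqref{eq:rho} is
\[
\E\,\half\log\frac{1-c_1}{1-c_2}=R_2-R_1=0,
\]
and likewise for $i=2$. Proposition~\ref{prop:bin} applies with $\rho=0$ and $\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}(a)]
All receivers lower their gains to the smallest one, so that $c_i=c=\gamma/(1+\gamma)$. Take $\mc S=\{[1:M]\}$ and
\begin{equation}\label{eq:low}
\pi_{[1:M]}=c^2,\qquad \pi_{\{i\}}=c(1-c),\qquad \pi_\varnothing=c(1-c)\Big(2+\frac1\gamma-M\Big).
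\end{equation}
These masses sum to one, and they are nonnegative because $M\le2+1/\gamma$. The distribution is admissible. Condition \eqref{eq:k} holds with $k_{[1:M]}=\half\log(1+\gamma)$, and \eqref{eq:rho} holds with $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:keys} and~\ref{thm:hidden}]
Let $\mc S$ contain all sets of size at least two, and take $\pi_S=\prod_{i\in S}c_i\prod_{i\notin S}(1-c_i)$. The right side of \eqref{eq:rho} is
\[
\E\,\half\log\frac{1-c_i}{\prod_{j\ne i}(1-c_j)}=(M-2)\,\E\,\half\log\frac1{1-c_1}\le(m-3)R.
\]

To satisfy \eqref{eq:k} we use the Shapley value \cite{Shapley}. The function $f_i$ is nondecreasing and submodular, being an average of increasing concave functions of additive ones. Order $\mc S_i$ in any way, and assign to each $S$ the increase in $f_i$ when $S$ is added to its predecessors. These increments are nonnegative and sum to $f_i(\mc S_i)$. By submodularity their sum over any $\mc A$ is at most $f_i(\mc A)$. Let $k_S^{(i)}$ be the average increment over all orders, which has the same three properties. The law of $\Psi$ is invariant under permutations of the receivers, so $k^{(i)}_S$ depends only on $|S|$. In particular it does not depend on $i$, and \eqref{eq:k} holds.

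If Eve's gain is public then $\theta=0$, and Proposition~\ref{prop:bin} gives Theorem~\ref{thm:keys}. If it is hidden, then $\theta$ is independent of the receivers' gains and
\[
1-\pi_\varnothing\le\min\Big\{1,\sum_ic_i\Big\}\le\min\Big\{1,P\sum_iG_i\Big\}.
\]
This gives Theorem~\ref{thm:hidden}.
\end{proof}

\section{Group Secret Key Agreement by Linear Hashing}\label{sec:lin}
This section proves Theorem~\ref{thm:static}(b). We use the decomposition complementary to \eqref{eq:low}, in which each receiver misses one piece that all the others hold. All receivers use the same linear hash. Their feedback then also does most of the work of delivering the pieces.

\subsection{The Auxiliary Variable}
Call receiver $k$ \emph{strong} if $1+g_kP\ge(1+g_\eve P)(1+\gamma)^2$, and \emph{ordinary} otherwise. If fewer than two receivers are ordinary, treat strong ones as ordinary until there are two. In this section $M$ is the number of ordinary receivers, so $2\le M\le2+\gamma$. Label them by $[1:M]$ and lower their gains to the smallest gain of the group. With $c=\gamma/(1+\gamma)$, apply Lemma~\ref{lem:dec} to them with
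\begin{equation}\label{eq:high}
\pi_{[1:M]\setminus\{j\}}=c(1-c),\qquad \pi_{[1:M]}=c(1-c)(2+\gamma-M),\qquad \pi_\varnothing=(1-c)^2.
\end{equation}
Since $c(1-c)\gamma=c^2$, this is an admissible probability distribution.

Let $v=\sigma^2c(1-c)$ and $a=\half\log(2\pi e v)=h(Y_i|X)$. Fix $\epsilon>0$, and let $N'$ be an independent centered Gaussian variable of variance $(2^{2\epsilon}-1)v$. Its purpose is to keep the vectors below nondegenerate. Define
\[
W=X-U_\varnothing+N',\qquad V_j=W-Y_j=U_{[1:M]\setminus\{j\}}+N',\qquad V_{-i}=(V_j)_{j\ne i}.
\]
By Lemma~\ref{lem:dec}(ii), $h(V_j|Z)=a+\epsilon$. By (iii), $V_{-i}$ is independent of $Z$ given $Y_i$. Hence $h(V_j|Y_i)\le a+\epsilon$ for $j\ne i$, and
\begin{equation}\label{eq:beta}
\beta:=h(V_{-i}|Y_i)=h(V_{-i}|Y_i,Z)\le(M-1)(a+\epsilon).
\end{equation}
By symmetry $\beta$ does not depend on $i$.

Given $Z$, the piece $U_{[1:M]\setminus\{1\}}$ is independent of $(Y_1,V_{-1},N')$. Therefore
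\begin{equation}\label{eq:total}
h(W,Y|Z)=h(Y_1|Z)+\beta+h(V_1|Y_1,V_{-1},Z)\ge h(Y_1|Z)+\beta+a.
\end{equation}
Similarly, $U_\varnothing$ is independent of $(W,Y,N')$ given $Z$. So for a strong receiver $k$,
\begin{equation}\label{eq:strong}
h(X|W,Y,Z)\ge\half\log\big(2\pi e\,\sigma^2(1-c)^2\big)\ge\half\log\frac{2\pi eP}{1+g_kP}=h(X|Y_k).
\end{equation}

Quantize $X$, $W$ and the $Y_j$ to $\Fp$ as before, but \emph{define} $\bar V_j=\bar W-\bar Y_j$, so that the linear relations remain exact. Before reduction modulo $p$, this integer is within one of $V_j/\Delta$, so the upper bound of Lemma~\ref{lem:quant} applies to it. Put $\ell_0=a+\lambda$. For small $\Delta$ and large $p$ we have, for ordinary $j\ne i$ and strong $k$,
\begin{align}
H(\bar Y_j|X)&\ge\ell_0-\epsilon, & H(\bar Y_j|\bar X)&\le\ell_0+\epsilon,\label{eq:q1}\\
H(\bar V_j|Z)&\le\ell_0+2\epsilon, & H(\bar V_j|\bar Y_i)&\le\ell_0+2\epsilon,\label{eq:q2}\\
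H(\bar V_{-i}|\bar Y_i)&\le\beta+(M-1)\lambda+\epsilon, & H(\bar X|Y_k)&\le H(\bar X|\bar W,\bar Y,Z)+\epsilon,\label{eq:q3}\\
H(\bar W,\bar Y|Z)&\ge h(W,Y|Z)+(M+1)\lambda-\epsilon.\label{eq:q4}
\end{align}
The second inequality in \eqref{eq:q3} uses \eqref{eq:strong}.

\subsection{The Protocol}
Set
\[
\ell=\ell_0+2M\epsilon,\qquad r_W=\beta-(M-2)a+\lambda+M\epsilon,\qquad r_X=H(\bar X|\bar W,\bar Y,Z)+2\epsilon.
\]
For small $\Delta$ we have $r_W>0$, and \eqref{eq:beta} gives $r_W<\ell$. Let $A$ be a uniformly random matrix over $\Fp$ with $n$ columns and $\lceil n\ell/\log p\rceil$ rows. Let $A_1$ consist of its first $\lceil nr_W/\log p\rceil$ rows.

\begin{enumerate}
\item Each ordinary receiver $j$ publishes $A\bar Y_j^n$. By \eqref{eq:q1}, Alice recovers $\bar Y^n$. She draws $\bar W$, letter by letter, from its conditional law given $(X,\bar Y)$.
\item Alice publishes $A_1\bar W^n$ and a random hash of $\bar X^n$ of rate $r_X$.
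\end{enumerate}
As in Section~\ref{sec:bin}, we analyze the sequence $\bar W^n$ drawn from the true $\bar Y^n$. All source sequences are then independent of $A$.

\begin{lemma}\label{lem:decode}
With probability tending to one, ordinary receiver $i$ recovers $\bar V_j^n$ for all $j\ne i$.
\end{lemma}
\begin{proof}
Put $d=M-1$, and let $\mathbf V$ be the $n\times d$ matrix with columns $\bar V_j^n$, $j\ne i$. Let $\Pi_0=\{u\in\Fp^d:\sum_ju_j=0\}$. The public messages determine $A_1\mathbf V$, since $\bar V_j=\bar W-\bar Y_j$. They also determine $A\mathbf Vu$ for every $u\in\Pi_0$, since for such $u$
\begin{equation}\label{eq:cancel}
\sum_{j\ne i}u_j\bar V_j=-\sum_{j\ne i}u_j\bar Y_j.
\end{equation}

For a subspace $\Pi\subseteq\Fp^d$ of codimension $s\ge1$, write $\Pi\bar V$ for the collection of combinations $\sum_{j\ne i} u_j\bar V_j$ with $u\in\Pi$. Put $H_\Pi=H(\bar V_{-i}|\bar Y_i,\Pi\bar V)$. We claim that
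\begin{equation}\label{eq:HPi}
H_\Pi+\epsilon\le\kappa_\Pi:=\begin{cases}s\ell&\text{if }\Pi\not\subseteq\Pi_0,\\ r_W+(s-1)\ell&\text{if }\Pi\subseteq\Pi_0.\end{cases}
\end{equation}
In the first case, complete a basis of $\Pi$ with $s$ unit vectors. Then \eqref{eq:q2} gives $H_\Pi\le s(\ell_0+2\epsilon)\le s\ell-\epsilon$.

In the second case, choose $d-s$ coordinates onto which $\Pi$ projects bijectively. Condition on $X$ and on the outputs $\bar Y_j$ outside these coordinates. By \eqref{eq:cancel}, $\Pi\bar V$ then determines the $d-s$ chosen outputs. The outputs are independent given $X$, so \eqref{eq:q1} gives $H(\Pi\bar V|\bar Y_i)\ge(d-s)(\ell_0-\epsilon)$. Now use \eqref{eq:q3} and the identity $\beta+d\lambda=r_W+(d-1)\ell_0-M\epsilon$ to get
\[
H_\Pi\le\beta+d\lambda+\epsilon-(d-s)(\ell_0-\epsilon)\le r_W+(s-1)\ell_0-\epsilon.
\]
This proves \eqref{eq:HPi}.

Call an $n\times d$ matrix \emph{typical} if, for every proper subspace $\Pi$, its conditional probability given $\bar Y_i^n$ and its own combinations along $\Pi$ is at least $2^{-n(H_\Pi+\epsilon/2)}$. The number of subspaces does not depend on $n$, so $\mathbf V$ is typical with probability tending to one. The receiver looks for the unique typical matrix that has the known values of $A_1\mathbf V$ and of $A\mathbf Vu$, $u\in\Pi_0$.

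Consider a typical candidate $\mathbf V+\Gamma$ with $\Gamma\ne0$, and let $\Pi=\ker\Gamma$ have codimension $s$. There are at most $2^{n(H_\Pi+\epsilon/2)}$ typical candidates with this kernel, since they all agree with $\mathbf V$ along $\Pi$. The candidate passes the test only if the rows of $A_1$ annihilate $\Gamma\Fp^d$ and the other rows of $A$ annihilate $\Gamma\Pi_0$. The first space has dimension $s$. The second has dimension $s$ if $\Pi\not\subseteq\Pi_0$, and $s-1$ if $\Pi\subseteq\Pi_0$. The candidate therefore passes with probability at most $2^{-n\kappa_\Pi}$. By \eqref{eq:HPi}, each $\Pi$ contributes at most $2^{-n\epsilon/2}$ to the error probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}(b)]
Let $Q=\bar W-\sum_{j=1}^M\bar V_j$ and $\Omega=(Q^n,A\bar W^n)$. Alice knows $\Omega$. By Lemma~\ref{lem:decode}, so does ordinary receiver $i$, because
\[
Q=\bar Y_i-\sum_{j\ne i}\bar V_j,\qquad A\bar W^n=A\bar V_j^n+A\bar Y_j^n\quad\text{for any }j\ne i.
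\]
A strong receiver recovers $\bar X^n$ by \eqref{eq:q3}, then $\bar Y_1^n$ by \eqref{eq:q1}, and then proceeds as receiver $1$ does.

An observer holding $\Omega$, the public messages and $Z^n$ knows $A\bar V_j^n$ for every $j$. By \eqref{eq:q2} it recovers every $\bar V_j^n$. From $Q^n$ it obtains $\bar W^n$, and hence $\bar Y^n$. Alice's hash then gives it $\bar X^n$.

Fix $A$ and the hash so that all these error probabilities vanish. Apply Lemma~\ref{lem:key} with $\Xi=(\bar W^n,\bar Y^n,\bar X^n)$ and $r=M\ell+r_W+r_X$. By \eqref{eq:total} and \eqref{eq:q4}, the achievable rate is
\begin{align*}
H(\bar W,\bar Y|Z)-M\ell-r_W-2\epsilon
&\ge h(Y_1|Z)+\beta+a+(M+1)\lambda-M(a+\lambda)\\
&\qquad-\big(\beta-(M-2)a+\lambda\big)-O(\epsilon)\\
&=h(Y_1|Z)-h(Y_1|X)-O(\epsilon)\\
&=\half\log(1+\gamma)-O(\epsilon).
\end{align*}
The implied constants depend only on $M$. Let $\epsilon\to0$ and apply Proposition~\ref{prop:upper}.
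\end{proof}

\section{Numerical Evaluations}\label{sec:num}

\begin{example}
Let all receivers have the same constant gain $g$. The table gives the capacity in bits per dimension and the largest $m$ for which Theorem~\ref{thm:static} establishes it. The last column is the wiretap rate $\big[\half\log\frac{1+gP}{1+g_\eve P}\big]^+$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$gP$ & $g_\eve P$ & $\gamma$ & largest $m$ & capacity & wiretap rate\\
\hline
$0.1$ & $0.1$ & $1/11$ & $14$ & $0.063$ & $0$\\
$10$ & $99$ & $1/10$ & $13$ & $0.069$ & $0$\\
$10$ & $10$ & $10/11$ & $4$ & $0.466$ & $0$\\
$55$ & $10$ & $5$ & $8$ & $1.292$ & $1.174$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
Take the model of \cite{JMFD}, with Eve's gain hidden, $m=3$, and two equally likely states of SNR $0.1$ and $0.2$. The layered wiretap scheme of that paper achieves $\frac18\log\frac{1.2}{1.1}\approx0.0157$. Theorem~\ref{thm:hidden} gives $0.0879\le C_3\le0.0881$. In this example almost all of the gap between the bounds of \cite{JMFD} was on the side of achievability.
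\end{example}

\section{Discussion, Open Questions and Future Directions}\label{sec:disc}
In the schemes of \cite{JMFD} the receivers feed back only their states. Here they also feed back their noise, and Alice builds the key partly from it. This makes the pairwise bound attainable at finite SNR, even when Eve has the best channel.

We have not determined the capacity in two cases. The first is that of larger groups without pairwise keys. For equal constant gains the open range is $1/(m-3)<\gamma<m-3$, where both \eqref{eq:low} and \eqref{eq:high} contain a negative mass. Under fading it begins at $m=4$. A decomposition exists for every $m$, and Theorem~\ref{thm:keys} shows that it attains the bound once the feedback can be partly concealed. We do not know whether concealment is necessary, and we do not claim that the thresholds in Theorem~\ref{thm:static} are sharp.

The second is a hidden, nonconstant gain at Eve. The pieces of Lemma~\ref{lem:dec} are independent for only one value of her gain. Theorem~\ref{thm:hidden} bounds the resulting loss, but the bound is useful mainly at low power or when her gain varies little.

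Our protocols use fine quantization and long random hashes. It would be useful to know what they achieve with a limited discussion rate, and to implement the linear protocol with efficiently decodable codes.

\appendices
\section{Some Lemmas}

\begin{lemma}[Slepian and Wolf \cite{SW}; see also \cite{CK}]\label{lem:SW}
Let $(V_1,\dots,V_k,O)$ be an i.i.d.\ source with each $V_j$ finite-valued. Bin the sequences $V_j^n$ independently and uniformly at random, at rates $r_j$. If $\sum_{j\in\mc A}r_j>H(V_{\mc A}|V_{\mc A^c},O)$ for every nonempty $\mc A\subseteq[1:k]$, then all the sequences can be recovered from the bin indices and $O^n$ with probability tending to one. For a single source over $\Fp$, the binning may be a uniformly random linear map.
\end{lemma}

The usual proof, with typicality defined through conditional probabilities, allows real-valued side information $O$. It also allows an independent uniform string of $\lfloor n\rho\rfloor$ bits to be appended to a source, which adds $\rho$ to its entropy.

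\begin{lemma}\label{lem:quant}
Let $V\in\mathbb R^d$ have a finite second moment. Suppose that, given $O$, it is Gaussian with a covariance matrix from a fixed finite set of nonsingular matrices. Let $\hat V$ be integer-valued with $\|\Delta\hat V-V\|_\infty\le\Delta$. Then, as $\Delta\to0$,
\[
H(\hat V|O)\le h(V|O)+d\lambda+o(1).
\]
If $\hat V=\lfloor V/\Delta\rfloor$, then also $H(\hat V|O)\ge h(V|O)+d\lambda$. For fixed $\Delta$, $H(\hat V\bmod p\,|\,O)\to H(\hat V|O)$ as $p\to\infty$.
\end{lemma}
\begin{proof}
Let $\xi$ be independent and uniform on $[0,\Delta)^d$. Then $h(\Delta\hat V+\xi|O)=H(\hat V|O)-d\lambda$. The vector $\Delta\hat V+\xi$ is within $2\Delta$ of $V$ in each coordinate. So its conditional covariance differs from that of $V$ by a matrix that tends to zero uniformly. The Gaussian maximum entropy bound gives the first claim.

The second claim follows from $h(V|O)=H(\hat V|O)+h(V|\hat V,O)$ and $h(V|\hat V,O)\le-d\lambda$.

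For the third, $\hat V$ is determined by $\hat V\bmod p$ together with $\hat V\cdot\mathbf 1\{\|\hat V\|_\infty\ge p/2\}$. The entropy of the latter tends to zero because $H(\hat V)$ is finite.
\end{proof}

Entropies conditional on quantized variables are handled by writing them as differences of joint entropies.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We use repetition and privacy amplification, as in \cite{MW}. Let $\mathsf E=(F,Z^n,\Psi^n)$, and let $\Omega_i$ be receiver $i$'s estimate of $\Omega$. By Fano's inequality, $\delta_n:=\max_iH(\Omega|\Omega_i)=o(n)$ and
\[
H(\Omega|\mathsf E)\ge H(\Xi|\mathsf E)-H(\Xi|\Omega,\mathsf E)\ge n(\eta-r)-o(n).
\]

Fix $n$ and run the protocol $N$ times independently. Alice publishes a bin index of $\Omega^N$ with $N(\delta_n+1)$ bits. By Lemma~\ref{lem:SW}, all receivers recover $\Omega^N$ with probability tending to one as $N\to\infty$.

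The $N$ copies of $-\log\mathbb P(\Omega|\mathsf E)$ are i.i.d.\ and nonnegative. Their sum is therefore at least $N(H(\Omega|\mathsf E)-1)$ outside an event whose probability is exponentially small in $N$. The terminals apply a publicly chosen two-universal hash to $\Omega^N$, with output length $N(H(\Omega|\mathsf E)-\delta_n-3)$. By the leftover hash lemma \cite{BBCM,HILL}, the result is exponentially close in total variation to a uniform key independent of Eve's entire view. The key length is linear in $N$, so both its leakage and its entropy deficit tend to zero.

The rate is $(H(\Omega|\mathsf E)-\delta_n-3)/n$, which is at least $\eta-r-o(1)$ as $n\to\infty$.
\end{proof}

\end{document}
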